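# A Short Proof of Finite Termination for an Entropy Function Based Continuation Method for Vertical Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fang, Han, Huang and Birbil proved that their non-interior continuation method solves a vertical linear complementarity problem exactly in finitely many iterations. They assumed a vertical block $P_0$ and $R_0$ matrix, together with either a strictly complementary accumulation point or a unique solution. We give a short, self-contained proof of both cases. Its main step is that an accumulation point itself solves the linear system of the stopping test. For the same class of matrices, and with the test treated as a linear feasibility problem, the argument also gives finite termination whenever some accumulation point is isolated in the solution set or is nonzero.

**Mathematics Subject Classifications.** 90C33, 65K10

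**Key words:** Entropy function, Finite termination, Non-interior continuation method, Vertical linear complementarity problems

## 1. Introduction

Write $\mathcal I:=\{1,\dots,n\}$. For each $i\in\mathcal I$, let $m_i\ge1$, $N^i\in R^{m_i\times n}$ and $q^i\in R^{m_i}$. Stacking these blocks gives a vertical block matrix $N\in R^{m\times n}$ and a vector $q\in R^m$, where $m=\sum_i m_i$. The vertical linear complementarity problem (VLCP) of Cottle and Dantzig [1] asks for $x\in R^n$ such that

$$x\ge0,\qquad s^i:=N^ix+q^i\ge0,\qquad x_i\prod_{j=1}^{m_i}s^i_j=0\qquad(i\in\mathcal I).\tag{1}$$

Since $x$ determines $s$, we refer to $x$ alone as a solution.

Problem (1) says that $n$ minima of affine functions vanish. Peng and Lin [8] and Qi and Liao [9] smoothed these minima by the entropy function and applied Newton's method. Fang, Han, Huang and Birbil [3] combined such an iteration with a stopping test. The test sets to zero every variable not exceeding $\sqrt\mu$, where $\mu$ is the smoothing parameter, and tries to solve for the others. Their main result [3, Theorems 4.3 and 4.4] states that, for a vertical block $P_0$ and $R_0$ matrix, the method stops at an exact solution under either of two assumptions:

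- some accumulation point of the iterates is strictly complementary;
- the solution of (1) is unique.

Tests of this kind are familiar in interior point methods; see Kojima, Mizuno and Yoshise [6], Ye [13], and Mehrotra and Ye [7]. The rounding step in [6] already needs no strict complementarity. For Newton-type methods on linear complementarity problems, finite termination was studied by Fischer and Kanzow [4] and, for sufficient matrices, by Sun and Huang [11]. The use of a threshold that decays more slowly than the error is the principle of Facchinei, Fischer and Kanzow [2]. More recently, Xiao, Zhang and Zhong [12] used Hoffman bounds to show, under suitable conditions, that the faces selected by a projected gradient method eventually meet the solution set. The only proof of the two theorems of [3] known to us is the original one.

That proof projects the iterates onto a piece of the solution set and estimates the distance by Hoffman's bound [5]. It then identifies the supports of the projections and bounds a correction obtained by Gaussian elimination. The case of a unique solution is treated separately, with a global error bound. The proof also relies on six properties of the nonsmooth and smoothed equations quoted from [8, 9].

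In this paper we avoid projecting the iterates or constructing a correction. The test has only finitely many forms, so one form recurs along a convergent subsequence, and the limit of that subsequence solves the corresponding linear system. What remains is to check one strict inequality, and this is the only use of strict complementarity or uniqueness. Both theorems of [3] thus follow from one lemma. Hoffman's bound, the global error bound and the second-order estimate for the smoothing function are not needed, and every auxiliary fact is proved here.

For vertical block $P_0$ and $R_0$ matrices, the proof also gives more. Uniqueness can be weakened to isolatedness of an accumulation point. If the test decides whether its linear system has a nonnegative solution, as it is stated in [3], then neither assumption is needed once some accumulation point is nonzero.

Section 2 contains the definitions and two elementary lemmas. Section 3 states the algorithm and shows that it is well defined. Section 4 proves finite termination, and Section 5 concludes.

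## 2. Basic concepts and properties

It is convenient to treat $x_i$ as the zeroth member of the $i$th block. Let $N^i_j$ be the $j$th row of $N^i$. Put $N^i_0:=e_i^T$, where $e_i$ is the $i$th unit vector, and $q^i_0:=0$. Define

$$\mathcal K:=\{(i,j):i\in\mathcal I,\ 0\le j\le m_i\},\qquad z^i_j(x):=N^i_jx+q^i_j\quad((i,j)\in\mathcal K).$$

Thus $z(x)$ lists the components of $x$ and $s$. A subset of $\mathcal K$ *meets every block* if it contains a pair $(i,j)$ for each $i\in\mathcal I$. The norm $\|\cdot\|$ is Euclidean.

DEFINITION 2.1. A *representative submatrix* of $N$ is an $n\times n$ matrix whose $i$th row is a row of $N^i$ for each $i$. The matrix $N$ is a *vertical block $P_0$ matrix* if, for every representative submatrix $M$ and every $d\ne0$, some index $i$ has $d_i\neq0$ and $d_i(Md)_i\ge0$. It is a *vertical block $R_0$ matrix* if $d=0$ is the only vector with $\min_{0\le j\le m_i}N^i_jd=0$ for all $i$.

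For $i\in\mathcal I$ and $\mu>0$, define

$$H_i(x):=\min_{0\le j\le m_i}z^i_j(x),\qquad H_i(x,\mu):=-\mu\ln\sum_{j=0}^{m_i}\exp\big(-z^i_j(x)/\mu\big),\tag{2}$$

and let $H(x,0):=H(x)$. The solutions of (1) are exactly the zeros of $H(x)$. A solution $x^*$ is *strictly complementary* if each block of $z(x^*)$ has exactly one zero. It is *isolated* if some neighborhood of $x^*$ contains no other solution.

The next two lemmas are known. Lemmas 2.1 and 2.2(i) go back to [8, 9], and Lemma 2.2(ii) is a special case of Robinson's theorem on polyhedral multifunctions [10]. We include direct proofs.

LEMMA 2.1. *Let $L:=\sqrt n\ln(m+1)$.*

(i) *$\|H(x,\mu)-H(x,\nu)\|\le L|\mu-\nu|$ for all $x\in R^n$ and $\mu,\nu\ge0$.*

(ii) *If $N$ is a vertical block $P_0$ matrix, then $\nabla_xH(x,\mu)$ is non-singular for all $x\in R^n$ and $\mu>0$.*

*Proof.* Let $w^i_j>0$ be the $j$th term of the sum in (2) divided by the whole sum. Then $\sum_jw^i_j=1$, and differentiation gives

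$$\frac{\partial H_i}{\partial\mu}=\sum_{j=0}^{m_i}w^i_j\ln w^i_j\in[-\ln(m_i+1),\,0],\qquad \nabla_xH_i=\sum_{j=0}^{m_i}w^i_jN^i_j.$$

(i) The first formula proves the claim for $\mu,\nu>0$. The sum in (2) lies between $e^{-H_i(x)/\mu}$ and $(m_i+1)e^{-H_i(x)/\mu}$. Hence $H(x,\mu)\to H(x)$ as $\mu\downarrow0$, and the claim extends to zero.

(ii) Suppose that $\nabla_xH(x,\mu)d=0$ with $d\ne0$. Multiplying the $i$th equation by $d_i$ gives

$$w^i_0d_i^2+\sum_{j=1}^{m_i}w^i_j\,d_iN^i_jd=0.$$

So whenever $d_i\ne0$, some row of $N^i$ satisfies $d_iN^i_jd<0$. These rows, with arbitrary rows from the other blocks, form a representative submatrix that violates the $P_0$ property. □

LEMMA 2.2.

(i) *If $N$ is a vertical block $R_0$ matrix, then $\{x:\|H(x)\|\le r\}$ is bounded for every $r$.*

(ii) *If $x^*$ is an isolated solution, then there is $c>0$ such that $\|H(x)\|\ge c\|x-x^*\|$ for all $x$ near $x^*$.*

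*Proof.* Let $E\subseteq\mathcal K$ meet every block, and put $h_i(d):=\min\{N^i_jd:(i,j)\in E\}$. The map $h$ is continuous and positively homogeneous. If it vanishes only at $0$, then $\|h(d)\|\ge c\|d\|$ for all $d$, where $c>0$ is the minimum of $\|h\|$ on the unit sphere.

(i) Take $E=\mathcal K$. Then $h$ vanishes only at $0$ by the $R_0$ property, and $|H_i(x)-h_i(x)|\le\|q\|_\infty$ for all $x$ and $i$.

(ii) Take $E=\{(i,j):z^i_j(x^*)=0\}$. The other components of $z(x^*)$ are positive, so $H(x^*+d)=h(d)$ for all small $d$. Since $x^*$ is isolated, $h$ has no small nonzero root. By homogeneity it has no nonzero root at all. □

## 3. The algorithm

We state Algorithm 3.1 of [3] in the notation of Section 2. Let

$$\Omega:=\{(x,\mu):\mu>0,\ \|H(x,\mu)\|\le\beta\mu\}.$$

ALGORITHM 3.1. Choose $\sigma_1,\sigma_2,\alpha_1,\alpha_2,\gamma\in(0,1)$, $p\ge1$, $\mu_0>0$, $x^0\in R^n$, and $\beta>0$ with $(x^0,\mu_0)\in\Omega$. Start with $k=0$.

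**Step 1.** Stop and return $x^k$ if $H(x^k)=0$.

**Step 2.** Let $Z_k:=\{(i,j)\in\mathcal K:z^i_j(x^k)\le\sqrt{\mu_k}\}$. If $\mu_k\le\gamma$ and $Z_k$ meets every block, look for $y\in R^n$ with

$$z^i_j(y)=0\ \text{ for }(i,j)\in Z_k,\qquad z^i_j(y)\ge0\ \text{ for }(i,j)\notin Z_k.\tag{3}$$

When $Z_k$ contains all the pairs $(i,0)$, the inequalities in (3) are required to be strict. If such a $y$ exists, stop and return it.

**Step 3.** Compute $\Delta x^k:=-\nabla_xH(x^k,\mu_k)^{-1}H(x^k,\mu_k)$. Take for $\theta_k$ the largest $\theta\in\{1,\alpha_1,\alpha_1^2,\dots\}$ with

$$\|H(x^k+\theta\Delta x^k,\mu_k)\|\le(1-\sigma_1\theta)\beta\mu_k,\tag{4}$$

and put $x^{k+1}:=x^k+\theta_k\Delta x^k$. Take for $\lambda_k$ the largest $\lambda\in\{\max\{1,(1-\mu_k^p)/\sigma_2\},\alpha_2,\alpha_2^2,\dots\}$ with

$$\big(x^{k+1},(1-\sigma_2\lambda)\mu_k\big)\in\Omega,\tag{5}$$

and put $\mu_{k+1}:=(1-\sigma_2\lambda_k)\mu_k$.

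**Step 4.** Increase $k$ by one and return to Step 1.

Step 2 is exactly the four-case test of [3]. The index sets used there are

$$C=\{i:(i,0)\in Z_k\},\qquad D=\{(i,j)\in Z_k:j\ge1\},$$

and their complements $A$ and $B$ among the indices of $x$ and $s$. The four cases correspond to Step 2 as follows.

- If $A\neq\emptyset$ and $B\neq\emptyset$, then (3) is the system of Case (i), with $y_A=x^k_A+\Delta x^k_A$ and $y_C=0$. The side condition of that case says that $Z_k$ meets every block.
- If $A\ne\emptyset$ and $B=\emptyset$, then $Z_k$ automatically meets every block, and (3) is the system of Case (ii).
- If $A=\emptyset$, then $Z_k$ meets every block and (3) forces $y=0$. The strict form of (3) reads $q_D=0$, $q_B>0$, which gives Cases (iii) and (iv).

Every output is an exact solution of (1). This is clear in Step 1. In Step 2, the vector $z(y)$ is nonnegative and has a zero in each block.

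LEMMA 3.1. *Let $N$ be a vertical block $P_0$ matrix and let $(\bar x,\bar\mu)\in\Omega$. There is $\delta>0$ such that, from every $(x^k,\mu_k)$ sufficiently near $(\bar x,\bar\mu)$, Step 3 is well defined and gives $(x^{k+1},\mu_{k+1})\in\Omega$ with $\mu_{k+1}\le(1-\delta)\mu_k$.*

*Proof.* By Lemma 2.1(ii), the Newton direction exists and is continuous in $(x,\mu)$ for $\mu>0$. Let $\bar d$ be its value at $(\bar x,\bar\mu)$. As $\theta\downarrow0$,

$$\|H(\bar x+\theta\bar d,\bar\mu)\|=\|(1-\theta)H(\bar x,\bar\mu)+o(\theta)\|\le(1-\theta)\beta\bar\mu+o(\theta).$$

Since $\sigma_1<1$, some power $\bar\theta$ of $\alpha_1$ satisfies (4) strictly at $(\bar x,\bar\mu)$. By continuity it satisfies (4) at all nearby points, and there $\theta_k\ge\bar\theta$.

Fix a power $\bar\lambda<1$ of $\alpha_2$ with $\sigma_2\bar\lambda(\beta+L)\le\sigma_1\bar\theta\beta$. By (4) and Lemma 2.1(i),

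$$\|H(x^{k+1},(1-\sigma_2\bar\lambda)\mu_k)\|\le(1-\sigma_1\bar\theta)\beta\mu_k+L\sigma_2\bar\lambda\mu_k\le\beta(1-\sigma_2\bar\lambda)\mu_k.$$

Thus $\bar\lambda$ satisfies (5), so $\lambda_k\ge\bar\lambda$, and we may take $\delta=\sigma_2\bar\lambda$. □

Taking $(\bar x,\bar\mu)=(x^k,\mu_k)$ shows that Step 3 can be repeated indefinitely. From now on, $\{(x^k,\mu_k)\}$ denotes the infinite sequence obtained in this way. Steps 1 and 2 only decide where the algorithm stops along it. The sequence $\{\mu_k\}$ is positive and decreasing, and Lemma 2.1(i) gives

$$\|H(x^k)\|\le\kappa\mu_k,\qquad\text{where }\kappa:=\beta+L.\tag{6}$$

## 4. Finite termination

We begin with global convergence, which corresponds to [3, Theorem 4.2]. The proof is the usual compactness argument for backtracking methods.

THEOREM 4.1. *Let $N$ be a vertical block $P_0$ and $R_0$ matrix. Then $\{x^k\}$ is bounded, $\mu_k\to0$, and every accumulation point of $\{x^k\}$ solves* (1).

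*Proof.* Boundedness follows from (6) and Lemma 2.2(i). Let $\bar x$ be an accumulation point, and let $\bar\mu:=\lim\mu_k$. If $\bar\mu>0$, then $(\bar x,\bar\mu)\in\Omega$ by continuity. Lemma 3.1 then gives $\mu_{k+1}\le(1-\delta)\mu_k$ for infinitely many $k$, so $\bar\mu\le(1-\delta)\bar\mu$, which is impossible. Hence $\bar\mu=0$, and (6) yields $H(\bar x)=0$. □

The following lemma is the central step.

LEMMA 4.1. *Let $N$ be a vertical block $P_0$ and $R_0$ matrix, and let $x^*$ be an accumulation point of $\{x^k\}$. There are a set $Z\subseteq\mathcal K$ and a subsequence converging to $x^*$, along which $\mu_k\le\gamma$ and $Z_k=Z$, such that*

(i) *$Z$ meets every block;*

(ii) *$z(x^*)$ is nonnegative and vanishes on $Z$;*

(iii) *if $x^*$ is strictly complementary or isolated, then $z(x^*)$ is positive outside $Z$.*

*Proof.* Since $\mathcal K$ has finitely many subsets, $Z_k$ equals a fixed set $Z$ along some subsequence converging to $x^*$. Since $\mu_k\to0$, we may also assume that $\mu_k\le\gamma$ and $\kappa\mu_k\le\sqrt{\mu_k}$ along it. Below, $k$ runs through this subsequence.

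(i) By (6), $\min_jz^i_j(x^k)\le\kappa\mu_k\le\sqrt{\mu_k}$ for each $i$.

(ii) We have $z(x^*)\ge0$ because $x^*$ is a solution. For $(i,j)\in Z$, letting $k\to\infty$ in $z^i_j(x^k)\le\sqrt{\mu_k}$ gives $z^i_j(x^*)\le0$.

(iii) Suppose that $z^i_j(x^*)=0$ for some $(i,j)\notin Z$. By (i) and (ii), block $i$ has a second zero, so $x^*$ is not strictly complementary. If $x^*$ were isolated, then Lemma 2.2(ii) and (6) would give, for large $k$,

$$\sqrt{\mu_k}<z^i_j(x^k)=N^i_j(x^k-x^*)\le\frac{\kappa\|N^i_j\|}{c}\,\mu_k.$$

This contradicts $\mu_k\to0$. □

We can now prove the main result.

THEOREM 4.2. *Let $N$ be a vertical block $P_0$ and $R_0$ matrix. Suppose that $\{x^k\}$ has an accumulation point $x^*$ that is*

(a) *strictly complementary, or*

(b) *an isolated solution, or*

(c) *nonzero.*

*Then Algorithm 3.1 stops after finitely many iterations and returns an exact solution of* (1).

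*Proof.* Consider any iteration $k$ of the subsequence in Lemma 4.1. There $\mu_k\le\gamma$, the set $Z_k=Z$ meets every block, and $y=x^*$ satisfies (3). In cases (a) and (b), the inequalities in (3) are strict by Lemma 4.1(iii). In case (c), some $x^*_i\neq0$, so $(i,0)\notin Z$ by Lemma 4.1(ii), and strictness is not required. Hence the algorithm stops at iteration $k$ or earlier. □

Case (a) is Theorem 4.3 of [3]. Theorem 4.4 of [3] is part (i) of the next corollary.

COROLLARY 4.1. *Let $N$ be a vertical block $P_0$ and $R_0$ matrix. Algorithm 3.1 returns an exact solution after finitely many iterations in each of the following situations:*

(i) *problem* (1) *has a unique solution;*

(ii) *the smallest component of $q$ is not zero;*

(iii) *$q$ is arbitrary, and the strictness requirement is deleted from Step 2.*

*Proof.* By Theorem 4.1, an accumulation point $x^*$ exists and is a solution. In (i) it is isolated. In (ii), either $x^*\ne0$, or $x^*=0$ and $q\ge0$. In the latter case $q>0$, so $x^*$ is strictly complementary. Theorem 4.2 therefore applies to both (i) and (ii). In (iii), parts (i) and (ii) of Lemma 4.1 already show that the test succeeds. □

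Like the test in [3], Step 2 asks whether (3) has a solution. An implementation may prefer to compute just one solution of the equations in (3) and check its signs, and the proof in [3] works with one found by Gaussian elimination. Lemma 4.1 covers this version too. Write $z_Z$ for the subvector of $z$ indexed by $Z$.

COROLLARY 4.2. *Suppose that, whenever the equations in* (3) *are consistent, Step 2 examines only one of their solutions $y^k$, and that*

$$\|z(y^k)-z(x^k)\|\le\rho\,\|z_{Z_k}(x^k)\|\tag{7}$$

*with $\rho$ independent of $k$. Then cases* (a) *and* (b) *of Theorem 4.2, and hence Corollary 4.1*(i), *remain valid.*

*Proof.* Along the subsequence in Lemma 4.1, the equations are consistent because $x^*$ solves them, and $z_Z(x^k)\to0$. By (7), $z(y^k)\to z(x^*)$, which is positive outside $Z$. So $y^k$ eventually satisfies (3) with strict inequalities. □

Condition (7) holds for the least-norm correction and for every basic correction given by Gaussian elimination. Indeed, the correction $(\Delta x^k_A,\Delta s^k_B)$ solves a linear system whose matrix depends only on $Z_k$ and whose right-hand side is linear in $z_{Z_k}(x^k)$. Each of these choices is a linear function of $z_{Z_k}(x^k)$, and only finitely many such functions occur.

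## 5. Conclusion

For vertical block $P_0$ and $R_0$ matrices, both finite termination theorems of [3] follow from the fact that an accumulation point solves the linear system tested along a subsequence. With Step 2 as stated, a run can be infinite only if its iterates converge to $0$ and $0$ is a solution that is neither strictly complementary nor isolated. We do not decide whether such a run exists. It is ruled out by replacing $q_B>0$ with $q_B\ge0$ in Case (iii) of the original test.
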